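# A CUBIC RELIABILITY LAW FOR SUM-RATE-CONSTRAINED OPTIMIZATION AND THE PRICE OF PARTIAL PARTICIPATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A per-round sum-rate budget can pay for a few accurate messages or for many coarse ones. We show that the probability of failure separates these designs. Consider $n$ workers with $L$-smooth nonconvex functions on $\mathbb R^d$, initial gap at most $\Delta_0$, known initial gradients, shared randomness, and a common broadcast. In each of $T$ rounds the server activates at most $s$ workers, who send at most $dR$ bits in total. Let $K=L\Delta_0/\varepsilon$, and let $\delta^*$ be the least worst-case probability of missing the target $\|\nabla f\|^2\le\varepsilon$. For $T\gtrsim K$ and budgets $RT$, $sT$ between order $n+\sqrt nK$ and order $nK$, we prove that $\ln(1/\delta^*)$ has order

$$\frac{\min\{d(RT)^3,\ (sT)^3\}}{(nK)^2}.$$

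The first term is tight up to absolute constants, and the second up to one logarithmic factor. A first-order method attains this exponent in every dimension. The converse needs the dimension to be at least polylogarithmic in the other parameters. It allows arbitrary encoders, state-dependent allocation, and unlimited local computation. In this regime, giving every active worker at least one bit per coordinate loses a factor $d$ in the exponent, up to the logarithm. Activating $\min\{n,d^{1/3}R\}$ workers recovers it.

## 1 INTRODUCTION

We consider the distributed problem

$$\min_{\mathbf x\in\mathbb R^d}\Big\{f(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x)\Big\},\tag{1}$$

where only worker $i$ knows $f_i$. Anonymous (2027) studies (1) under a hard limit of $R$ bits per coordinate on the combined messages of each round. Their method EF21-SR builds on EF21 (Richtárik et al., 2021) and gives each active worker at least $R_c\ge1$ bits per coordinate, so at most $R/R_c$ workers can speak. They ask whether the budget is best used by compressing many workers heavily, by hearing a few accurately, or by adapting the allocation to the state. They examine this question experimentally.

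Known guarantees at constant confidence do not decide it. Variance reduction reaches stationarity with roughly $n+\sqrt nK$ vectors' worth of communication, where $K=L\Delta_0/\varepsilon$. This holds whether one samples workers (Fang et al., 2018; Li et al., 2021) or compresses all of them (Gorbunov et al., 2021). Both approaches are randomized, so under a hard budget they may fail. Source coding compares fixed-rate schemes by their error exponent (Marton, 1974), and we make the same comparison for an entire optimization run. The usual route to high confidence is to repeat and verify (Ghadimi & Lan, 2013), which makes the exponent linear in the budget. We show that the optimal growth is cubic.

Existing lower bounds address different questions. Peng et al. (2026) prove that $\Omega(n+\sqrt nK)$ component gradients are needed at constant confidence. Huang et al. (2022) and Tyurin (2025) bound communication for prescribed classes of compressors. Lin et al. (2022) give sum-rate converses for quantized gradient methods on strongly convex problems. Korhonen & Alistarh (2021) and Ghadiri et al. (2024) allow arbitrary protocols for convex problems. We are not aware of an earlier characterization of the error exponent for (1). Appendix B credits the techniques we borrow.

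### 1.1 Contributions

First, we give a first-order method whose error exponent is cubic in the budget. It obeys the rate and participation limits in every round, and the server only relays codewords.

Second, we prove a converse for all protocols, in dimension at least polylogarithmic in the parameters and for budgets between order $n+\sqrt nK$ and order $nK$. It matches the rate term up to constants and the participation term up to a logarithm. The proof must produce an exponentially rare failure against workers who can inspect their whole functions. It does so by rewriting the inputs during the run without changing the transcript.

Third, we answer the allocation question in this regime. Up to the logarithm, the exponent grows as the cube of the number of active workers until about $d^{1/3}R$ of them share the budget. State-dependent allocation can improve the resulting exponent by at most a constant factor.

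### 1.2 Organization

Section 2 presents the model and the method, Section 3 the results, and Section 4 the open questions. The appendices collect standard tools, discuss related techniques, and give complete proofs.

## 2 THE RELIABILITY PROBLEM AND A SUM-RATE METHOD

Fix integers $R\ge1$ and $1\le s\le n$. At the start of round $t$, the server uses the transcript and a shared random string to choose an active set $\mathcal S_t$ and message lengths $dR_t^i$. For every transcript, these choices must satisfy

$$\sum_{i\in\mathcal S_t}R_t^i\le R,\qquad|\mathcal S_t|\le s.\tag{2}$$

An active worker sends any function of its own $f_i$, the transcript, and the randomness. The server rebroadcasts the messages, and after $T$ rounds it outputs a point $\widehat{\mathbf x}$. Reports used for allocation are messages and count toward both limits. The choice $s=n$ leaves only the sum-rate constraint.

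Our method uses two unbiased compressors for vectors with $\|\mathbf v\|\le r$.

- The *rounding compressor* $\mathcal Q_r$ rounds each coordinate randomly, independently, and without bias to a grid of spacing $r/(2\sqrt d)$. It uses $4d$ bits.
- The *sign sketch* $\mathcal G_r$ uses $b$ bits. Given fresh shared standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_b$, the worker sends independent signs $\beta_l$ with conditional means $(\|\mathbf v\|/r)\operatorname{sign}\langle\mathbf g_l,\mathbf v\rangle$. The decoded vector is $(r/b)\sqrt{\pi/2}\sum_l\beta_l\mathbf g_l$.

Algorithm 1 is written in units where $L=\varepsilon=1$, and for $R\le s\le dR$. Other cases reduce to this one. Its parameters are

$$u=\lceil n/s\rceil,\quad k=\lceil s/R\rceil,\quad b=\lceil d/k\rceil,\quad a=\frac{200K}{P},\quad r=\frac ak,\quad\rho=\frac ru,\tag{3}$$

where $P$ is the largest power of two not exceeding $T/(60uk)$.

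**Algorithm 1: Reliable-SR**

*Initialize:* $\mathbf x=\mathbf x_0$ and trackers $\widehat{\mathbf g}^i=\nabla f_i(\mathbf x_0)$.

1. For each of $P$ epochs:
   - Every worker updates $\widehat{\mathbf g}^i\leftarrow\widehat{\mathbf g}^i+\mathcal Q_{2a}(\nabla f_i(\mathbf x)-\widehat{\mathbf g}^i)$. Set $\widehat{\mathbf g}=\frac1n\sum_i\widehat{\mathbf g}^i$.
   - Repeat $k$ times:
     - Set $\mathbf y=\mathbf x$ and $\mathbf v=\widehat{\mathbf g}$.
     - *Inner loop.* While $\|\mathbf v\|>1/10$, for at most $u$ steps, let $\mathbf x^+=\mathbf x-\rho\mathbf v/\|\mathbf v\|$ and sample $s$ workers uniformly with replacement. Add to $\mathbf v$ the average of their sketches $\mathcal G_\rho(\nabla f_i(\mathbf x^+)-\nabla f_i(\mathbf x))$, and set $\mathbf x=\mathbf x^+$.
     - Add $\frac1n\sum_i\mathcal G_r(\nabla f_i(\mathbf x)-\nabla f_i(\mathbf y))$ to $\widehat{\mathbf g}$. Record $\mathbf x$ with score $\|\widehat{\mathbf g}\|$.
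   - The epoch's *candidate* is its recorded point of least score.
2. For $j=0,\dots,\log_2P-1$:
   - For each remaining candidate $\mathbf z$, every worker starts from its tracker in the epoch of $\mathbf z$. It makes $2j+1$ rounding updates toward $\nabla f_i(\mathbf z)$, with radii $2a,a,\dots,2a4^{-j}$.
   - Score $\mathbf z$ by the norm of the average of the refined trackers. Keep the half of the candidates with the lowest scores.
3. Output the last candidate.

The final elimination matters because many candidates may have misleading scores. It makes failure require large errors on average over the run, instead of in a single epoch.

## 3 THEORETICAL RELIABILITY RESULTS

We use two assumptions.

**(A1) Smooth finite sum.** Every $f_i$ has an $L$-Lipschitz gradient, and $f(\mathbf x_0)-\inf f\le\Delta_0$. The numbers $L,\Delta_0,\varepsilon$ are known, and $K=L\Delta_0/\varepsilon\ge1$.

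**(A2) Exact tracker initialization.** The vectors $\nabla f_i(\mathbf x_0)$ are known to everyone, as in the comparison of Anonymous (2027).

Define the *reliability*

$$\mathsf E=\ln\frac1{\delta^*},\qquad\delta^*=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \Pr\big(\|\nabla f(\widehat{\mathbf x})\|^2>\varepsilon\big).\tag{4}$$

Write $\Lambda=\ln(2ndRK)$, and set

$$\Psi(B)=\frac{B^3}{(nK)^2},\qquad\Psi_\alpha(B)=\begin{cases}\Psi(B),&B<\alpha nK,\\+\infty,&B\ge\alpha nK.\end{cases}$$

Below, $c>0$ is a sufficiently small absolute constant and $C$ a sufficiently large one. We work above the budget at which variance reduction succeeds with constant probability:

$$T\ge CK,\qquad\min\{R,s\}\,T\ge C(n+\sqrt nK).\tag{5}$$

**Theorem 3.1 (Achievability).** *Under (A1), (A2), and (5), in every dimension,*

$$\mathsf E\ge c\min\{d\,\Psi_C(RT),\ \Psi_C(sT)\}.$$

*Proof sketch.* Apart from worker sampling, an epoch incurs a constant gradient error with probability $\exp(-\Omega(dn/a^2))$. The output is correct unless the errors are large on average over all $P$ epochs. Since $P\asymp RT/n$ and $a\asymp K/P$, the exponent is $Pdn/a^2\asymp d\Psi(RT)$. Sampling errors obey the same calculation over the inner loops, but they do not gain the factor $d$. See Appendix C. □

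**Theorem 3.2 (Converse).** *Under (A1), (A2), and (5), if $d\ge C\Lambda^2$, then*

$$\mathsf E\le C\min\{d\,\Psi_c(RT),\ \Lambda\,\Psi_c(sT)\}.$$

*Proof sketch.* The hard function has a hidden valley with $N\asymp K/\ell$ gates, where $\ell$ is a parameter. Each worker holds random signs of size $\ell$ in $O(p)$ coordinates per gate. A gate is open when the averages of these signs happen to encode the next location. Suppose a phase of the protocol uses $O(np)$ bits or $O(n)$ activations, with a small constant. We can then rewrite the signs to open one gate, preserving the transcript, at a likelihood cost of $\exp(O(np/\ell^2))$. After $N$ phases, all stationary points lie at the end of the valley, which the protocol has not located. Take $p\asymp d$ for the rate term and $p\asymp\Lambda$ for the participation term. See Appendices D and E. □

The first consequence concerns how the budget should be divided.

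**Corollary 3.3 (Price of partial participation).** *Assume (A1), (A2), $T\ge CK$, $d\ge C\Lambda^2$, and $C(n+\sqrt nK)\le RT<cnK$. Then the reliability is as in Table 1. In particular, a protocol that gives each active worker at least one bit per coordinate has an exponent smaller than the optimum by a factor $\Omega(d/\Lambda)$.*

Table 1: Reliability at a fixed sum rate, under the hypotheses of Corollary 3.3.

| Active workers | Lower bound on $\mathsf E/\Psi(RT)$ | Upper bound on $\mathsf E/\Psi(RT)$ |
|---|---|---|
| $s=R$ | $c$ | $C\Lambda$ |
| $R\le s\le d^{1/3}R$ and $sT<cnK$ | $c(s/R)^3$ | $C\Lambda(s/R)^3$ |
| $s\ge\min\{n,d^{1/3}R\}$ | $cd$ | $Cd$ |

*Proof.* Substitute into the two theorems. When $s=n$, use $sT\ge CnK$. Messages of at least $d$ bits allow at most $R$ active workers. □

The theorems can also be read as round complexities at a prescribed confidence.

**Corollary 3.4 (Rounds at confidence $1-\delta$).** *Assume (A1), (A2), and $0<\delta\le1/3$. Put $\lambda=\ln(1/\delta)$ and*

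$$T_0=K+\frac{n+\sqrt nK}{\min\{R,s\}},\qquad T_R=\frac{\min\{nK,(nK)^{2/3}(\lambda/d)^{1/3}\}}R,\qquad T_s=\frac{\min\{nK,(nK)^{2/3}\lambda^{1/3}\}}s.$$

*Then $O(T_0+T_R+T_s)$ rounds suffice. If $d\ge C\Lambda^2$, each of $T_R$ and $T_s/\Lambda^{1/3}$ is necessary up to a constant whenever it exceeds a sufficiently large constant multiple of $T_0$.*

*Proof.* Solve the bounds for $T$, and use that $\delta^*$ is nonincreasing in $T$. □

The participation term also describes finite-sum optimization with no communication constraint.

**Corollary 3.5 (Finite-sum oracle).** *Assume (A1), $C(n+\sqrt nK)\le B<cnK$, and $d\ge C\Lambda^2$, with $\Lambda$ evaluated at $R=1$. For randomized algorithms making $B$ component value-and-gradient calls, the best error exponent lies between $c\Psi(B)$ and $C\Lambda\Psi(B)$.*

The proof is in Appendix E.4.

## 4 CONCLUSION AND FUTURE DIRECTIONS

In the regime studied here, rate and participation are separate resources, and reliability is cubic in each. A sum-rate limit forces few participants only when messages must be long, and that requirement costs almost a factor $d$ in the exponent.

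We do not know whether the factor $\Lambda$ in the participation converse can be removed. The theorems do not cover budgets below (5), stochastic gradients, or channels on which a worker can signal by choosing to stay silent. The constants are large, and we make no empirical claim.

## REPRODUCIBILITY STATEMENT

The paper is theoretical. Appendix A states the external facts used, and Appendices C to E contain the proofs.

## A TECHNICAL SUMMARY OF PROBABILISTIC TOOLS

Call a random vector $Y$ *$V$-sub-Gaussian* if $\mathbb Ee^{\langle\lambda,Y\rangle}\le e^{V\|\lambda\|^2/2}$ for all $\lambda$. Martingales start at zero. For a law $\nu$ on a finite set, $\mathrm{KL}(\nu)$ is its relative entropy from the uniform law, in nats.

**(T1)** Let $(S_t)$ be a martingale in $\mathbb R^d$ whose increments are conditionally sub-Gaussian, with deterministic parameters summing to at most $V$. Then $\mathbb E\exp(\max_t\|S_t\|^2/(4V))\le4\cdot2^{d/2}$.

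Indeed, for the final value $S$ and an independent standard Gaussian $g$,

$$\mathbb Ee^{\|S\|^2/(4V)}=\mathbb Ee^{\langle g,S\rangle/\sqrt{2V}}\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}.$$

Now apply Doob's $L^2$ inequality to the submartingale $e^{\|S_t\|^2/(8V)}$.

**(T2)** Suppose the increments of a Hilbert-space martingale have deterministic norm bounds whose squares sum to at most $V$. Then $\Pr(\max_t\|S_t\|\ge x)\le2e^{-x^2/(2V)}$ (Pinelis, 1994). Integrating gives $\mathbb E\exp(\max_t\|S_t\|^2/(4V))\le3$.

**(T3)** Let $\Omega_1,\dots,\Omega_P\ge0$ be adapted, with $\mathbb E[e^{\theta\Omega_j^2}\mid\text{past}]\le A$. If $\theta\eta^2\ge2\ln A$, their average exceeds $\eta$ with probability at most $e^{-P\theta\eta^2/2}$. This is Markov's inequality for $\exp(\theta\sum_j\Omega_j^2)$.

**(T4)** Every law $\nu$ on $\{\pm1\}^D$ has a coupling with the uniform law in which the expected fraction of disagreeing coordinates is at most $\sqrt{\mathrm{KL}(\nu)/(2D)}$ (Marton, 1986).

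**(T5)** Let $\xi$ be uniform on $\{\pm1\}^D$ and $\ell\ge1$. Given $\xi$, let $Z$ have independent sign coordinates with mean $\xi/\ell$. Every Hilbert-valued function $g$ satisfies

$$\mathbb E\big\|\mathbb E[g(Z)\mid\xi]-\mathbb Eg(Z)\big\|^2\le\ell^{-2}\,\mathbb E\|g(Z)\|^2,$$

because conditioning multiplies Fourier coefficients of degree $j$ by $\ell^{-j}$.

We also use Pinsker's inequality and superadditivity: relative entropy from a product law is at least the sum of the marginal relative entropies.

## B RELATED TECHNIQUES AND POSITIONING

Algorithm 1 combines EF21 trackers (Richtárik et al., 2021) with the recursive estimates of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Its sketch is the linear estimator of one-bit compressed sensing (Plan & Vershynin, 2013). Its last stage follows median elimination (Even-Dar et al., 2006).

Hidden valleys in lower bounds go back to Vavasis (1993). The closest geometry to ours is the multiscale construction of Zhou et al. (2026), which also uses a time coordinate, nested platforms, and a weak conical background. We order the platforms by a tree traversal similar to that of Cohen & Pietrzak (2018). Babichenko et al. (2019) hide paths from communicating parties in local search.

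Spreading a direction over weakly biased signs is the device of Peng et al. (2026). Our nearly cancelling amplitudes adapt the gap-$\ell_\infty$ problem analyzed by Bar-Yossef et al. (2004). The resampling argument of Appendix E is what connects these ingredients to an exponentially small failure probability.

## C ACHIEVABILITY PROOF

**Lemma C.1.** *Let $\|\mathbf v\|\le r$. Then $\mathcal Q_r(\mathbf v)$ can be encoded in $4d$ bits. Its error has norm at most $r/2$ and is $r^2/(16d)$-sub-Gaussian. The error of $\mathcal G_r(\mathbf v)$ is $2\pi r^2/b$-sub-Gaussian.*

*Proof.* The rounding bounds follow from the grid spacing and Hoeffding's lemma. The grid cubes centered at the possible outputs lie in a ball of radius $7r/4$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $(3.5\sqrt{2\pi e})^d<16^d$ outputs.

For the sketch, $Y=r\sqrt{\pi/2}\,\beta_1\mathbf g_1$ has mean $\mathbf v$. If $\epsilon$ is an independent fair sign, then $\epsilon Y$ is Gaussian. Symmetrization gives $\mathbb Ee^{\langle\lambda,Y-\mathbf v\rangle}\le\mathbb Ee^{2\epsilon\langle\lambda,Y\rangle}=e^{\pi r^2\|\lambda\|^2}$. Average $b$ independent copies. □

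*Proof of Theorem 3.1.* The proof has four steps.

**Step 1: Feasibility.** Rescale so that $L=\varepsilon=1$ and $\Delta_0=K$. If $R>s$, replace $R$ by $s$. If $s>dR$, replace $s$ by $dR$. Neither replacement lowers the claimed bound or affects (5).

Now $sb\le dR+s\le2dR$, so $s$ workers can send $b$ bits each in two rounds. All $n$ workers can do so in $2u$ rounds. Since $4d\le4kb$, one rounding update by all workers takes $8uk$ rounds. An epoch therefore takes at most $12uk$ rounds. Elimination takes at most $8uk\sum_jP2^{-j}(2j+1)\le48Puk$ rounds, so the total is at most $T$.

Since $n/R\le uk\le4n/R$, condition (5) ensures that $P$ is well defined and

$$P\ge\frac{RT}{480n},\qquad a=O\Big(\frac{nK}{RT}\Big),\qquad r=O\Big(\frac{nK}{sT}\Big),\qquad\rho=O\Big(\frac KT\Big).\tag{6}$$

For large $C$, we have $\rho\le1/10$, and $n/a^2$ exceeds any prescribed constant.

The iterate moves at most $\rho$ per step, $r$ per inner loop, and $a$ per epoch. By induction, every tracker error is at most $2a$ before its refresh and at most $a$ afterward. Thus all compressor inputs satisfy their norm bounds, including during elimination.

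**Step 2: A pathwise guarantee.** For an epoch, let $\Omega^{\rm out}$ be the largest error of $\widehat{\mathbf g}$ at the refresh and at the recorded points. In an inner loop, the additional error of $\mathbf v$ is a sampling martingale plus a sketching martingale. Let $\Omega^{\rm smp}$ and $\Omega^{\rm sk}$ be their largest norms. The error of $\mathbf v$ is at most $\Omega=\Omega^{\rm out}+\Omega^{\rm smp}+\Omega^{\rm sk}$. Bars denote averages over epochs or inner loops, as appropriate.

By smoothness, each step satisfies

$$f(\mathbf x^+)-f(\mathbf x)\le-\rho(\|\mathbf v\|-\Omega)+\rho^2/2\le-\rho/20+\rho\Omega.$$

Let $I$ indicate that an inner loop makes all $u$ steps, and put $\gamma(\mathbf x)=\min\{1,\|\nabla f(\mathbf x)\|\}$. The loop changes $f$ by at most $r\Omega-rI/20$. Its endpoint satisfies $\gamma\le1/10+\Omega+I$. Summing the changes in $f$ gives $\overline I\le20\overline\Omega+20K/(Pa)$. Hence the recorded points have average $\gamma$ at most $1/5+21\overline\Omega$.

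Choosing the least score in an epoch adds at most $2\Omega^{\rm out}$ to that epoch's average. Let $\overline\Omega_j$ be the average gradient error in elimination round $j$. The retained half has average clipped score no larger than that of the whole set, and average error at most $2\overline\Omega_j$. The average of $\gamma$ therefore rises by at most $3\overline\Omega_j$. Consequently,

$$\gamma(\widehat{\mathbf x})\le\frac15+23\overline\Omega^{\rm out}+21\overline\Omega^{\rm smp}+21\overline\Omega^{\rm sk}+3\sum_j\overline\Omega_j.\tag{7}$$

Set $\eta=1/200$. If the first three averages are at most $\eta$ and $\overline\Omega_j\le\eta2^{-j}$ for all $j$, then $\gamma(\widehat{\mathbf x})<1$ and the output is correct.

**Step 3: Probability of failure.** Within an epoch, the error of $\widehat{\mathbf g}$ is a martingale with total sub-Gaussian parameter

$$\frac{a^2}{4nd}+\frac{2\pi kr^2}{nb}\le V:=\frac{7a^2}{nd}.$$

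An inner sketching martingale has parameter at most $2\pi u\rho^2/(sb)\le V$. An estimate in elimination round $j$ has parameter at most $16^{-j}V$, conditionally on everything before its last rounding update.

Because $n/a^2$ is large, (T1) and (T3) apply. Put $E_1=\eta^2Pnd/(56a^2)$. The conditions on $\overline\Omega^{\rm out}$ and $\overline\Omega^{\rm sk}$ each fail with probability at most $e^{-E_1}$. Round $j$ has $P2^{-j}$ estimates, so its condition fails with probability at most $e^{-2^jE_1}$.

A sampling martingale has at most $us$ increments, each of norm at most $2\rho/s$. The squared bounds sum to at most $4r^2/n$. There are $Pk$ inner loops, so (T2) and (T3) bound the remaining failure probability by $e^{-E_2}$, where $E_2=\eta^2Pk^3n/(32a^2)$.

By (3) and (6), $E_1=\Omega(d\Psi(RT))$ and $E_2=\Omega(\Psi(sT))$. Both are at least $4$ for large $C$. The total failure probability is at most $5e^{-\min\{E_1,E_2\}}\le e^{-\min\{E_1,E_2\}/2}$.

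**Step 4: Large budgets.** If $sT\ge CnK$, then $r\le\eta$. Keep $\mathbf v$ fixed during each inner loop. Its additional error is then surely at most $r$, and the term $e^{-E_2}$ disappears.

If $RT\ge CnK$, then $2a\le\eta$. Use the refreshed tracker average throughout each epoch, and output the recorded point of least score over the whole run. Every error is at most $2a$, so Step 2 gives $\gamma(\widehat{\mathbf x})\le1/5+23\eta<1$ surely. □

## D THE HARD FUNCTIONS

Notation from Algorithm 1 is not used in Appendices D and E. Let $h=\lfloor n/2\rfloor$, and split $2h$ workers into equal sides $\mathsf A$ and $\mathsf B$. A leftover worker receives the zero function.

The construction has parameters $\ell\ge1$, $J\ge0$, $m$, and $p$, where $m$ divides $p$. It also uses a small absolute constant $\kappa$. Constants hidden by $O(\cdot)$ in this appendix do not depend on $\kappa$.

### D.1 Registers and the hidden valley

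We give $\mathbb R^m$, $\mathbb R^p$, and $\mathbb R^{3p}$ the inner product that *averages* over coordinates, so sign vectors have norm one. Gradients refer to these inner products. Scalar functions act coordinatewise, and $\odot$ is the coordinatewise product. Repetition defines a linear isometry $\iota:\mathbb R^m\to\mathbb R^p$. Fix a code $\mathcal C\subset\{\pm1\}^m$ with pairwise distances at least $1$.

A point $x$ consists of a time $t\in\mathbb R$, two auxiliary registers $z^{\mathsf A},z^{\mathsf B}\in\mathbb R^p$, and two key registers in $\mathbb R^m$ for each level $0,\dots,J$. This space embeds isometrically in $\mathbb R^d$ when

$$1+2p+2(J+1)m\le d.\tag{8}$$

Let $\sigma(u)=3u^2-2u^3$ on $[0,1]$, extended by constants. Direct calculation gives $6\sigma(1-\sigma)\le\sigma'\le\sqrt{12\sigma}$. Define

$$\chi(y)=1-\sigma(10\|y\|-1),\qquad\zeta(y)=1-\sigma(10\|y\|-3),$$

$$\phi(u)=\int_0^u(1-|v|)_+\,dv,\qquad\operatorname{cone}(y)=\sqrt{1+\|y\|^2}-1.$$

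The function $\zeta$ equals one near the support of $\chi$. Its translates by distinct codewords have disjoint supports.

Number the $N=2^{J+1}-1$ nodes of a complete binary tree in postorder. Let $j(k)$ be the height of node $k$, and put $\rho_j=(3/2)^j$ and $\tau_j=3^{j/2}$. Left children and the root use the first register of their level, and right children use the second. Write $y_k$ for the register of node $k$ divided by $\rho_{j(k)}$. Each node has a *key* $w_k\in\mathcal C$. For a set $S$ of nodes, let

$$\chi_S=\prod_{k\in S}\chi(y_k-w_k).$$

Process the nodes in order while maintaining a set. Node $k$ first adds itself. If it is neither a leaf nor the root, it then removes its right child and its left child. Each addition or removal is a *step*. Let $S_e$ be the set after step $e=1,\dots,E$, with $S_0=\varnothing$. Nodes in $S_e$ use distinct registers. During the steps of node $k$, all nodes present have height at least $j(k)-1$.

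The *moved node* of a step is the one added or removed. Its *anchor* is the last node added before that step. The anchor lies in $S_{e-1}\cap S_e$. The first step instead has a dummy anchor $0$ with a fixed key $w_0$.

A step of node $k$ occupies a time interval $[t_{e-1},t_e]$ of length $3\tau_{j(k)}$, with $t_0=0$. A proper subtree of height $j$ takes time $D_j$, where $D_0=3$ and $D_j=2D_{j-1}+9\tau_j$. This recursion gives $3\cdot2^j\le D_j\le62\cdot2^j$ for all $j$.

Let $\theta_k$ be the time at which the subtree of $k$ starts, and let $k_1<\dots<k_r$ be the nodes present then. They have distinct heights, and their subtrees fill $[0,\theta_k]$. Put $G_0=t\chi_\varnothing=t$. For a step $e$ of node $k$, put

$$G_e=\sum_{i=1}^rD_{j(k_i)}\chi_{\{k_1,\dots,k_i\}}+(t-\theta_k)\chi_{S_e}.\tag{9}$$

With $j=j(k)$, comparing consecutive steps gives

$$G_{e-1}-G_e=(t-\theta_k)(\chi_{S_{e-1}}-\chi_{S_e})+D_{j-1}\big(\chi_{S_{e-1}\setminus\{k-1\}}-\chi_{S_{e-1}}\big),\tag{10}$$

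where the last term is present only if step $e$ adds an internal node.

Let $\sigma_e(t)=\sigma((t-t_{e-1})/\tau_j-1)$, which rises from zero to one during the middle third of the step. Define the valley

$$F=\begin{cases}-t,&t\le0,\\ t-2\big[(1-\sigma_e)G_{e-1}+\sigma_eG_e\big],&t_{e-1}\le t\le t_e,\\ t-2\big(t_E+\phi(t-t_E)\big)\chi_{S_E},&t\ge t_E.\end{cases}\tag{11}$$

Every set in (9) is one of the sets $S_{e'}$. We can therefore write $F=t-2\sum_{e=0}^E\lambda_e(t)\chi_{S_e}$, with continuously differentiable coefficients $\lambda_e$ that do not depend on the keys.

### D.2 Distributing the valley

A *cell* is a pair $(e,v)$ with $e\ge1$ and $v\in\mathcal C^{S_e}$. It is *true* if $v_k=w_k$ for all $k\in S_e$. All workers on side $\mathsf A$ hold amplitudes $\alpha_{e,v}\in\{0,\dots,M\}$, and all workers on side $\mathsf B$ hold amplitudes $\beta_{e,v}$ in the same set. The integer $M$ is a sufficiently large multiple of $2^J/\kappa^5$.

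Worker $i$ also holds private tables $X_k^i:\mathcal C\to\{\pm1\}^{3p}$ for $k=1,\dots,N$. At most three steps have anchor $k-1$. Assign each of them one third of table $k$, denoted $X^i[e]$. Let $W_k\in\{\pm1\}^{3p}$ contain, in the corresponding thirds, the images under $\iota$ of the moved nodes' keys. Fill unused thirds with ones. Then $W_k$ depends only on $w_1,\dots,w_k$.

For step $e$, let $y_e^{\rm mov}$ and $y_e^{\rm anc}$ be the rescaled registers of its moved node and anchor. Let $\varrho_e$ be the scale $\rho_{j(\cdot)}$ of the moved node. The window $\varpi_e(t)=\sigma((t-t_{e-1})/\tau_j)\,\sigma((t_e-t)/\tau_j)$ vanishes outside the step and equals one in its middle third. Define

$$\Phi_e=\varpi_e\varrho_e\big\langle\iota\phi(y_e^{\rm mov}),\ 4\phi(z^{\mathsf A}/\varrho_e)\odot\phi(z^{\mathsf B}/\varrho_e)\big\rangle,$$

$$\Pi_e^i=\varpi_e\varrho_e\sum_{v\in\mathcal C}\zeta(y_e^{\rm anc}-v)\big\langle X^i[e](v),\ \phi(z^{\operatorname{side}(i)}/\varrho_e)\big\rangle.$$

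For $e=1$, replace the factor $\zeta$ by the indicator of $v=w_0$. With $\omega^i=\alpha$ on side $\mathsf A$ and $\omega^i=-\beta$ on side $\mathsf B$, set

$$\begin{aligned}\tilde f_i={}&t-2\lambda_0(t)-\frac4M\sum_{(e,v)}\omega^i_{e,v}\lambda_e(t)\prod_{k\in S_e}\chi(y_k-v_k)-2\kappa\ell\sum_e\Pi_e^i-\kappa^3\sum_e\Phi_e\\&+\kappa^2\big(\operatorname{cone}(z^{\mathsf A})+\operatorname{cone}(z^{\mathsf B})\big)+\kappa^4\sum_{\text{key registers }y}\operatorname{cone}(y).\end{aligned}\tag{12}$$

The cones act on the unscaled registers. Let $\tilde f$ be the average of these $2h$ functions. For each side $\mathsf S$, put $U_k^{\mathsf S}(v)=\frac\ell h\sum_{i\in\mathsf S}X_k^i(v)$.

An input is *valid* if the following conditions hold.

- **(V1)** Every true cell has $(\alpha,\beta)=(M,0)$. Every other cell has $|\alpha-\beta|\le1$.
- **(V2)** For each $k$, there are sign vectors with $\xi^{\mathsf A}\odot\xi^{\mathsf B}=W_k$ and $\|U_k^{\mathsf S}(w_{k-1})-\xi^{\mathsf S}\|\le\kappa$ on both sides.
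- **(V3)** $\|U_k^{\mathsf S}(v)\|\le2$ for all $k$, $v$, and $\mathsf S$.

### D.3 Location of the stationary points

**Lemma D.1.** *Let $\xi$ be a sign vector, $\mu\ge0$, $\varrho\ge1$, $0<\kappa\le1/4$, and $r=\sqrt{\varrho^{-2}+\|z\|^2}$. If*

$$G=z/r-\kappa^{-1}U\odot\phi'(z)+\mu(z-\xi)$$

*has norm at most $2\kappa$, then $\|z-\xi\|\le4\|U-\xi\|+19\kappa$.*

*Proof.* By changing coordinate signs, assume $\xi=\mathbf 1$. Let $I_2=\{j:U_j\ge1/2\}$ and $I_1=\{j:|z_j|\ge1\}\cup\{j\in I_2:z_j\le0\}$.

On $I_1$ the three terms of $G_j$ have a common sign, so $\|z1_{I_1}\|\le2\kappa r$. Thus $r\le1+\|z\|\le2+2\kappa r$. This gives $r\le4$ and $\|z1_{I_1}\|\le8\kappa$.

On $I_2$ we have $\phi'(z_j)\le2\kappa(|z_j|/r+|G_j|)$, so $\|\phi'(z)1_{I_2}\|\le3\kappa$. The claim follows from the coordinatewise inequality

$$|z_j-1|\le2|z_j|1_{I_1}(j)+\phi'(z_j)1_{I_2}(j)+4|U_j-1|.\qquad\square$$

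**Lemma D.2.** *Every $\tilde f_i$ is $O(\ell)$-smooth, and $\nabla\tilde f_i(0)$ does not depend on the input. For valid inputs, $\tilde f(0)-\inf\tilde f=O(2^J)$, and $\|\nabla\tilde f(x)\|\le\kappa^5$ implies $\|y_N-w_N\|<1/5$.*

*Proof.* **Step 1: Regularity.** For fixed $e$, the products in (12) have disjoint supports. If the least height in $S_e$ is $i$, their first and second derivatives are $O(\rho_i^{-1})$ and $O(\rho_i^{-2})$, because each height occurs at most twice.

Consider a step of a node of height $j$. The sum in (9) contributes $O(\sum_i2^i/\rho_i^2)=O(1)$ to the smoothness constant. By (10), at most three other terms occur. Their nodes have height at least $j-1$. Their coefficients have derivatives of order $l=0,1,2$ bounded by $O(2^j/\tau_j^l)$. Since $\tau_j\ge\rho_j\ge2^{j/2}$, they also contribute $O(1)$. The same bounds hold for $t\ge t_E$.

The scale $\varrho_e$ is at most $\tau_j$, and at most $3/2$ times the anchor's scale. Hence $\Phi_e$ and $\Pi_e^i$ have first and second derivatives $O(1)$. Only one window is active at a time, which proves the smoothness bound. At the origin, only the public term $-t$ has a nonzero gradient.

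Under (V1), the true cells and the terms $t-2\lambda_0$ average to $F$. The other cells contribute $O(2^J/M)$ to values and gradients, which is at most $\kappa^5$ by the choice of $M$. We have $\tilde f(0)=0$ and $F\ge-t_E-1$. The cones are nonnegative, and under (V3) the remaining terms have values $O(\rho_J)$. This proves the gap bound.

**Step 2: The walls.** Suppose $\|\nabla\tilde f(x)\|\le\kappa^5$. By (V3), the terms other than $F$ contribute $O(\kappa)$ to each register and to the time derivative. Therefore

$$|\partial_tF|=O(\kappa),\qquad\|\nabla_yF\|=O(\kappa)\quad\text{for every key register }y.\tag{13}$$

This excludes $t\le0$. If $t\ge t_E$, it forces $\chi_{S_E}>0$, which gives the conclusion. It remains to exclude $t\in[t_{e-1},t_e]$.

Let $j$ be the height of the node performing this step. Put $\bar\chi=(1-\sigma_e)\chi_{S_{e-1}}+\sigma_e\chi_{S_e}$, so that

$$\partial_tF=1-2\bar\chi+2\sigma_e'(G_{e-1}-G_e).\tag{14}$$

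Let $S$ be $S_{e-1}$, $S_{e-1}\cap S_e$, or $S_e$ in the first, middle, or last third of the step, respectively. Fix $k'\in S$. Each $G_{e'}$ with positive weight in (11) has a term of coefficient at least $2^{j(k')}$ whose set contains $k'$ and lies in $S_{e'}$. All terms containing $k'$ have gradients in the same direction in its register. Since $\sigma'\ge6\sigma(1-\sigma)$, the gradient of $F$ in that register has norm at least

$$(4/3)^{j(k')}\,\bar\chi\,(1-\chi_{\{k'\}}).$$

Apply (13) and sum over $k'\in S$ to obtain

$$\bar\chi(1-\chi_S)=O\big(\kappa(3/4)^j\big).\tag{15}$$

In the first and last thirds, $\bar\chi=\chi_S$ and $\partial_tF=1-2\chi_S$. For small $\kappa$, (13) and (15) are then incompatible.

**Step 3: The middle third.** If $\chi_S\le1/2$, then $\bar\chi=O(\kappa(3/4)^j)$. By (10), $G_{e-1}-G_e\ge-D_j\chi_{S_e}$. Also $\sigma_e'\chi_{S_e}\le\sqrt{12\bar\chi}/\tau_j$. Because $2^j(3/4)^{j/2}=\tau_j$, equation (14) gives $\partial_tF\ge1-O(\sqrt\kappa)$. This contradicts (13).

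If $\chi_S>1/2$, the anchor selects the table entry at its true key, with $\zeta=1$. Apply Lemma D.1 to $z^{\mathsf S}/\varrho_e$, with $\mu=0$, after dividing that register's gradient by $\kappa^2$. Its hypothesis holds because $\kappa^3\Phi_e$ contributes at most $\kappa^3$ to this gradient. By (V2), $z^{\mathsf S}/\varrho_e$ is within $O(\kappa)$ of the relevant third of $\xi^{\mathsf S}$.

Let $w$ be the key of the moved node. Since $2\phi(\pm1)=\pm1$, the vector

$$U=\iota^*\big(4\phi(z^{\mathsf A}/\varrho_e)\odot\phi(z^{\mathsf B}/\varrho_e)\big)$$

is within $O(\kappa)$ of $w$. In the moved register, $\nabla F$ is a nonnegative multiple of $y_e^{\rm mov}-w$. Divide that register's gradient by $\kappa^4$ and apply Lemma D.1 again. It gives $\|y_e^{\rm mov}-w\|=O(\kappa)\le1/10$.

Hence $\chi_{S_{e-1}}=\chi_{S_e}=\chi_S=\bar\chi$, and (15) gives $1-\chi_S=O(\kappa(3/4)^j)$. By (10), $G_{e-1}-G_e=O(\kappa\rho_j)$. Now (14) gives $\partial_tF\le-1+O(\kappa)$, again contradicting (13). □

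Fix $\kappa$ from now on. Give worker $i$ the function $f_i(\mathbf x)=A\tilde f_i((\mathbf x-\mathbf x_0)/\vartheta)$, independent of any unused coordinates. Choose $A/\vartheta=2\sqrt\varepsilon/\kappa^5$, and take $\vartheta$ to be a sufficiently large constant times $\ell\sqrt\varepsilon/L$. Then each $f_i$ is $L$-smooth and $A=O(\ell\varepsilon/L)$. Valid inputs satisfy (A1) provided

$$2^J\le c_2K/\ell\tag{16}$$

for an absolute constant $c_2\le1$. On a valid input, any correct output determines $w_N$. The initial gradients in (A2) reveal nothing.

## E CONVERSE PROOF

Assume $T\le nK$. Let $Q=C_0n^2dRK$, with $C_0$ a large absolute constant, so that $Q\ge n,d,R,T,N,M$. Choose a prime $q\in[Q^{25},2Q^{25}]$ and put $m=\lceil16\ln q\rceil=O(\Lambda)$.

A Hamming ball of radius $m/4$ occupies at most a fraction $e^{-m/8}\le q^{-2}$ of the cube. A greedy choice therefore gives a code $\mathcal C$ with $q^2$ words and the required separation. Identify $\mathcal C$ with the plane $\mathbb F_q^2$.

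**Proposition E.1.** *There is an absolute $c_1>0$ with the following property. Suppose (8) and (16) hold and $1\le\ell\le\sqrt{c_1h}$. Suppose the rounds split into $N$ consecutive phases, each with at most $c_1hp$ bits or each with at most $c_1h$ activations. Then every protocol fails on some valid input with probability at least $\frac12\exp(-13Nhp/\ell^2)$.*

Draw the keys and all table entries independently and uniformly. A *null* cell has a uniform offset $O\in\{0,\dots,M-1\}$, and its amplitudes $\alpha,\beta$ are conditionally independent and uniform on $\{O,O+1\}$. In *world $k$*, the true cells for the steps of nodes $1,\dots,k$ have amplitudes $(M,0)$. All other cells are independently null.

World $N$ is the input distribution, and it satisfies (V1). By averaging, it suffices to fix the protocol's randomness and bound from below the probability that the input is valid and the output is wrong.

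### E.1 A resampling experiment

The following experiment modifies the tables and leaves keys and amplitudes fixed. It involves a referee who knows the keys.

In stage $k$, the *zone* of worker $i$ consists of its entries $X_k^i(v)$ for $v$ on the line of slope $i$ through $w_{k-1}$. Lines of different workers meet only at $w_{k-1}$. The worker's *fiber* is the set of zone contents consistent with its messages so far, with the rest of its input fixed. By the rectangle property of protocols, the joint zone contents that preserve the transcript form the product of the fibers.

At the start of stage $k$, the first $k-1$ phases have been run. A *trial* proceeds as follows.

1. Each worker redraws its zone uniformly from its fiber.
2. Phase $k$ is run, which shrinks the fibers. Let $\nu_i$ be the law of $X_k^i(w_{k-1})$ under the uniform law on the new fiber.
3. The referee draws $\xi^{\mathsf A}$ uniformly from $\{\pm1\}^{3p}$ and sets $\xi^{\mathsf B}=\xi^{\mathsf A}\odot W_k$. It privately gives worker $i$ a vector $Z_i$ of independent signs with mean $\xi^{\operatorname{side}(i)}/\ell$.
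4. The worker draws $x_i$ from its conditional law given $Z_i$ in the coupling (T4) of $\nu_i$ with the uniform law. It redraws its zone uniformly from the new fiber subject to $X_k^i(w_{k-1})=x_i$. It reports $x_i$ privately to the referee.

The trial is *accepted* if, on both sides,

$$\Big\|\frac\ell h\sum_{i\in\mathsf S}x_i-\xi^{\mathsf S}\Big\|\le\kappa,\qquad\Big\|\frac\ell h\sum_{i\in\mathsf S}Z_i\Big\|\le2.\tag{17}$$

Run $m$ independent trials from the same state. The referee then announces $w_k$ and the first accepted trial, whose tables and transcript are kept. If no trial is accepted, the experiment aborts. A completed experiment satisfies (V2), and running the protocol on its final tables reproduces the kept transcript.

**Lemma E.2 (Likelihood cost).** *Given the keys and amplitudes, the subprobability law of the tables after $k$ completed stages is at most $e^{13khp/\ell^2}$ times the uniform law.*

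*Proof.* Suppose first that the $Z_i$ were independent and uniform. Each of the two redraws would then resample uniformly within a class of a partition of the table space. A trial would therefore preserve the uniform law.

Given $\xi^{\mathsf A},\xi^{\mathsf B}$, the actual density of the $Z_i$ on the event (17) is

$$\prod_{i,j}\big(1+\xi_j^{\operatorname{side}(i)}Z_{ij}/\ell\big)\le\exp\Big(\frac{3p}\ell\sum_i\langle\xi^{\operatorname{side}(i)},Z_i\rangle\Big)\le e^{12hp/\ell^2}.$$

Selecting among the trials costs at most a further factor $m\le e^{hp/\ell^2}$. Multiply over the stages. □

The density of the $Z_i$ is always at most $2^{6hp}$. Hence the tables produced by any given trial, accepted or not, have law at most $e^{13Nhp}$ times uniform.

At the end of a trial in stage $k<N$, consider a codeword $v$. Form the zone that worker $i$ would use in stage $k+1$ if $w_k=v$. Call $v$ *marked* by worker $i$ if, under the uniform law on the resulting fiber, the entry $X_{k+1}^i(v)$ has relative entropy greater than $1/n$. Nothing is marked before stage 1.

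**Lemma E.3 (Acceptance).** *Fix the keys, the amplitudes, and a starting state for stage $k$ in which no worker has marked $w_{k-1}$. Each trial is accepted with probability at least $1/2$.*

*Proof.* Let $\tilde x_i$ be the entry at $w_{k-1}$ after the first redraw, and let $\pi$ be the transcript of phase $k$. The $\tilde x_i$ are independent and have relative entropy at most $1/n$ each. Their conditional laws given $\pi$ are the $\nu_i$.

If the phase has at most $c_1hp$ bits, independence gives

$$\sum_i\mathbb E\,\mathrm{KL}(\nu_i)\le1+\sum_iI(\tilde x_i;\pi)\le1+c_1hp.$$

If it has at most $c_1h$ activations, all but $c_1h$ fibers are unchanged. Since $1/h\le c_1$, in both cases

$$\frac1h\sum_{i\in\mathsf S}\mathbb E\min\{1,\mathrm{KL}(\nu_i)/p\}\le2c_1.$$

Fix a side and write $\xi=\xi^{\mathsf S}$. Both $\xi$ and each single $Z_i$ are uniform and independent of $\pi$. By (T4) and concavity, the differences $e_i=x_i-Z_i$ satisfy $\frac1h\sum_{i\in\mathsf S}\mathbb E\|e_i\|^2\le4\sqrt{2c_1}$. Moreover, $\mathbb E[e_i\mid\pi]=\mathbb E[\tilde x_i\mid\pi]$. With sums over this side,

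$$\frac\ell h\sum_ix_i-\xi=\frac\ell h\sum_i\big(x_i-\mathbb E[x_i\mid\pi,\xi]\big)+\frac\ell h\sum_i\mathbb E[\tilde x_i\mid\pi]+\frac\ell h\sum_i\big(\mathbb E[e_i\mid\pi,\xi]-\mathbb E[e_i\mid\pi]\big).$$

The first term has mean square at most $\ell^2/h\le c_1$, by conditional independence. For the second, Pinsker's inequality gives $\|\mathbb E\tilde x_i\|^2\le2/n\le1/h$. Jensen's inequality and independence then bound its mean square by $2c_1$. In the third, (T5) cancels the factor $\ell$, leaving mean square at most $4\sqrt{2c_1}$.

Finally, $\mathbb E\|\frac\ell h\sum_iZ_i-\xi\|^2\le c_1$. Markov's inequality on both sides proves the claim for small $c_1$. □

### E.2 The keys remain hidden

We first bound the number of marked words. Fix a worker and one of the $q$ lines of its slope. With everything outside that zone fixed, the possible transcripts partition the zone contents into at most $2^{dRT}$ fibers. For uniform tables, the realized fiber therefore has density below $e^{-H_0}$ with probability at most $2^{dRT}e^{-H_0}$.

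Take $H_0=13Nhp+dRT+m\le15Q^3$. By the remark after Lemma E.2, this event has probability at most $e^{-m}$ in any given trial. Otherwise, superadditivity allows at most $nH_0$ marked words on the line. Thus, except with total probability $Q^3qe^{-m}$, every list of marked words has at most $nH_0q$ elements.

Extend each trial by having every worker privately report its list to the referee. A worker whose list is too long reports an empty one. Using a fixed-length format for reports, the workers send at most $H=O(Q^8q)$ bits in the whole experiment.

Let $\mathcal L_k$ be the log of all messages and referee draws just before the $k$th announcement, or up to an earlier abort. Let $\mathcal L_k^{\mathsf S}$ be the part sent or received by side $\mathsf S$. Each side's vectors $\xi^{\mathsf S}$ in stage $k$ are uniform whatever the value of $w_k$. Hence, for either side,

$$\text{in world }k-1,\quad w_k\text{ is independent of }(\mathcal L_k^{\mathsf S},\ w_{<k},\ \text{all offsets}).\tag{18}$$

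**Lemma E.4 (Hiding).** *The laws of $(w_{\le k},\mathcal L_k)$ in worlds $k-1$ and $k$ differ by $O(Q^{-3})$ in total variation.*

*Proof.* Work in world $k-1$, conditionally on $w_{<k}$. Put $\gamma=Q^{-3}$.

**Step 1: Factorization.** The tables and redraws are private randomness of the two sides. Thus

$$\Pr(\mathcal L_k\mid\alpha,\beta,w_k)=g_0\,g_{\mathsf A}(\alpha)\,g_{\mathsf B}(\beta),$$

where $g_0$ does not involve the amplitudes, and the function $g_{\mathsf S}$ is determined by $\mathcal L_k^{\mathsf S}$.

For $v\in\mathcal C$, let *block $v$* consist of the cells of node $k$ that would be true if $w_k=v$. The blocks are disjoint and have $l\le3$ cells each. Given the offsets outside block $v$, let $g_{\mathsf S,v}(z)$ be the average of $g_{\mathsf S}$ when that side's amplitudes in the block equal $z\in\{0,\dots,M\}^l$. Call $v$ *flat for $\mathsf S$* if

$$\max_zg_{\mathsf S,v}(z)\le(1+\gamma)\min_zg_{\mathsf S,v}(z).$$

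**Step 2: Most blocks are flat.** A value $o$ of the block's offsets defines the box $o+\{0,1\}^l$. Given the log and all offsets, side $\mathsf S$'s amplitudes in the block have law proportional to $g_{\mathsf S,v}$ on this box. Let $\epsilon_v(o)$ be the sum, over both sides, of the total variation distances of these laws from uniform.

Given the keys and offsets, the log carries at most $H$ bits of information about the amplitudes, since the referee's messages add none. Superadditivity and Pinsker's inequality give $\sum_v\mathbb E\epsilon_v^2\le2H$.

Let $V(o)$ be the product of the averages of $g_{\mathsf A,v}$ and $g_{\mathsf B,v}$ over the box. Given the log and the other offsets, $o$ has law proportional to $V(o)$. Let $\bar\epsilon_v$ be the corresponding mean of $\epsilon_v$. We claim that $v$ is flat for both sides if

$$\bar\epsilon_v\le\gamma/(10^6M^4).$$

Let $V^*=V(o^*)$ be the maximum of $V$. There are at most $M^3$ boxes, so a box with $V(o)\ge V^*/128$ has $\epsilon_v(o)\le128M^3\bar\epsilon_v\le\gamma/(5000M)$. On such a box, each $g_{\mathsf S,v}$ varies by a factor at most $e^{\gamma/(200M)}$.

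Any box is joined to $o^*$ by a chain of at most $M$ boxes, with consecutive boxes sharing a vertex. Proceed inductively along the chain. At the vertices already reached, each function is within a factor $e^{\gamma/200}$ of its average on the box $o^*$. Their product at the shared vertex is therefore at least $V^*/2$. A box has at most eight vertices, so the next box has $V\ge V^*/128$ and the induction continues. This proves the claim.

By the inequalities of Markov and Jensen, the expected number of blocks that are not flat for a given side is $O(M^8H/\gamma^2)=O(Q^{22}q)$.

**Step 3: Planting.** Flatness for $\mathsf S$ depends only on $\mathcal L_k^{\mathsf S}$ and the offsets. By (18), block $w_k$ is flat for both sides except with probability $O(Q^{22}/q)=O(Q^{-3})$.

Fix $w_k=v$, the log, and the offsets outside block $v$. Up to a common factor, this outcome has probability $M^{-l}\sum_oV(o)$ in world $k-1$. In world $k$ it has probability $g_{\mathsf A,v}(M,\dots,M)\,g_{\mathsf B,v}(0,\dots,0)$. When $v$ is flat for both sides, the second quantity is at least $(1+\gamma)^{-2}$ times the first. The total variation distance is thus at most $2\gamma+O(Q^{-3})$. □

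### E.3 Proof of Proposition E.1

Run the experiment in world $N$. We bound the probability of each way in which it can go wrong.

*A true key is marked.* In world $k-1$, (18) shows that $w_k$ appears in a list from stage $k$ with probability at most $nm\cdot nH_0q/q^2=O(Q^6/q)$. Earlier logs are prefixes of later ones. Applying Lemma E.4 for $k,\dots,N$ transfers this bound to world $N$, with error $O(NQ^{-3})$. Summing over $k$ and including the event of an overlong list gives $O(1/Q)$.

*The experiment aborts at a stage whose anchor key is unmarked.* By Lemma E.3, this has probability at most $N2^{-m}$.

*Condition (V3) fails.* For the initial tables, (T1) and $\ell^2\le c_1h$ show that each $\|U_k^{\mathsf S}(v)\|$ exceeds $1$ with probability at most $e^{-p}$. The union bound is $2Nq^2e^{-m}=O(1/Q)$. At $v\ne w_{k-1}$, at most one worker changes its entry, which moves the mean by at most $2\ell/h\le1$. At $v=w_{k-1}$, condition (17) gives (V3) directly.

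*The output locates $w_N$.* In world $N-1$, the outputs of the $m$ final trials are independent of $w_N$. Each is within $1/5$ of at most one codeword in the rescaled root register. In world $N$, this event therefore has probability at most $m/q^2+O(Q^{-3})$.

For large $C_0$, these probabilities sum to at most $1/2$. By Lemma D.2, the experiment then ends, with probability at least $1/2$, at a valid input on which the protocol fails. By Lemma E.2, such inputs have probability at least $\frac12e^{-13Nhp/\ell^2}$ under the original distribution. □

### E.4 Proofs of Theorem 3.2 and Corollary 3.5

*Proof of Theorem 3.2.* Let $B\in\{RT,sT\}$ satisfy $B<cnK$, so that $T\le nK$. For $B=RT$, let $p$ be the largest multiple of $m$ not exceeding $d/4$. For $B=sT$, let $p=m$.

Set $\ell=c_3nK/B$ for a small absolute constant $c_3\le c_2$, and take the largest $J$ satisfying (16). By (5), such a $J\ge0$ exists and $\ell\le\sqrt{c_1h}$. Taking $c\le c_3$ gives $\ell\ge1$. Since $J$ and $m$ are $O(\Lambda)$, the assumption $d\ge C\Lambda^2$ gives (8). In the rate case it also gives $p\ge d/8$.

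We have $N\ge c_2B/(2c_3n)$. Split the rounds into $N$ phases of at most $\lceil T/N\rceil$ rounds. Since $T\ge K$,

$$\frac BT\Big\lceil\frac TN\Big\rceil\le\frac BN+\frac BT\le\Big(\frac{2c_3}{c_2}+c\Big)n\le\frac{c_1h}8$$

for small $c_3$ and $c$. Each phase thus has at most $c_1hp$ bits in the rate case, and at most $c_1h$ activations in the participation case. Proposition E.1 yields

$$\mathsf E\le\ln2+\frac{13Nhp}{\ell^2}=O\Big(\frac{pnK}{\ell^3}\Big)=O\big(p\,\Psi(B)\big).$$

The two choices of $p$ give the two bounds. □

*Proof of Corollary 3.5.* With $R=s=1$, Algorithm 1 evaluates $O(n+T)$ component gradients, including initialization. Taking $T$ to be a small multiple of $B$ gives the lower bound on the exponent.

For the upper bound, use the functions (12) with $p=m$. The value and gradient of a component at a given point are determined by $O(J+1)$ amplitudes and one table entry. Their positions depend only on that point, and their values occupy $O(\Lambda^2)\le d$ bits. On this family, a $B$-call algorithm is therefore simulated by a protocol with $R=s=1$ and $T=B$. The preceding proof applies to that protocol. □
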